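# Exceptional Sets for Weak Upper Convex Approximations of Nonsmooth Operators

Claude

*Autonomous unpublished manuscript*

Ein Punkt heißt Ausnahmepunkt eines Operators, wenn dort eine schwache obere konvexe Approximation existiert, die keine obere konvexe Approximation ist. Für Lipschitz-Operatoren von $\mathbf R^n$ in einen separablen geordneten Banachraum bilden diese Punkte eine Nullmenge. Für den Bildraum $C[0,1]$ mit dem üblichen Kegel liegt jede Nullmenge in einer solchen Ausnahmemenge.

Точка называется исключительной для оператора, если в ней существует слабая верхняя выпуклая аппроксимация, не являющаяся верхней выпуклой аппроксимацией. Для липшицевых операторов из $\mathbf R^n$ в сепарабельное упорядоченное банахово пространство такие точки образуют множество меры нуль. Для пространства $C[0,1]$ с обычным конусом каждое множество меры нуль содержится в таком исключительном множестве.

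A point is called exceptional for an operator if some weak upper convex approximation there is not an upper convex approximation. For Lipschitz operators from $\mathbf R^n$ into a separable ordered Banach space, these points form a null set. For the range space $C[0,1]$ with its usual cone, every null set lies in such an exceptional set.

## 1. Introduction

SCHEFFLER and SCHIROTZEK [10] studied two kinds of upper convex approximations of an operator whose range space is preordered by a closed convex cone $L$. The weak kind is tested by one positive functional at a time, whereas their F. John rule requires the strong kind. They proved that the two agree if $L$ is defined by finitely many positively independent inequalities. They also proved agreement if the range space is reflexive, the polar cone has a compact base, and the operator is Lipschitz at the point in question [10: Theorems 1 and 2]. Neither condition covers the cone of nonnegative functions in $C[0,1]$, which describes semi-infinite constraints.

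We determine how far these two theorems can be extended by measuring the set of points at which the two kinds differ. In Section 3 we show that, between separable Banach spaces, the Lipschitz theorem holds almost everywhere for every cone and without reflexivity (Theorem 1). A continuous operator on $\mathbf R^n$ with separable range space has an exceptional set that is null inside some open set and meagre outside it (Theorem 2).

Sections 4 and 5 contain the lower bounds. The main result is that, for $C[0,1]$ and every $n$, each set allowed by these estimates consists of exceptional points of a single operator (Theorem 3). We also identify the cones in separable spaces for which continuous operators on $\mathbf R^n$ have only null exceptional sets (Theorem 4). For Lipschitz operators on the real line we treat all cones in separable reflexive spaces (Theorem 5), and we determine what happens without separability (Theorem 6). In Section 6 we show that, for cones with interior, the exceptional points are exactly those at which the F. John rule can fail for weak approximations.

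For $L=\{o\}$ and one variable, Theorem 1 goes back to PETTIS [9] and ALEXIEWICZ [2]. Our proof combines Stepanov's reduction with the Lebesgue point argument used for metric differentials by KIRCHHEIM [7] and by AMBROSIO and KIRCHHEIM [3]. It needs neither the Radon–Nikodým property nor compactness of difference quotients as in THIBAULT [12]. The nested open sets in Theorem 5 follow the pattern of ZAHORSKI [14].

Theorem 3 rests on a decomposition of null sets of the type introduced by ALBERTI, CSÖRNYEI and PREISS [1], who obtained it in the plane. The case of arbitrary dimension was announced by CSÖRNYEI and JONES, and the counterpart for measures is due to DE PHILIPPIS and RINDLER [5]. We include a complete proof of the version needed here, without claiming priority for the statement. As in [5], a weak type estimate is essential. We use it in the dual form of UY [13] and of DAVIE and ØKSENDAL [4].

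## 2. Notation

Let $E$ and $F$ be real Banach spaces and $L\subset F$ a closed convex cone. Let $L^*$ be the cone of all $u\in F'$ that are nonnegative on $L$. We put $U=\{u\in L^*\mid \|u\|\le1\}$ and

$$\rho(z)=\operatorname{dist}(z,-L)=\max_{u\in U}\langle u,z\rangle,\qquad |z|_L=\max\{\rho(z),\rho(-z)\}\le\|z\| .$$

For $G:E\to F$ let $\Delta G(\lambda,x,y)=\lambda^{-1}[G(x+\lambda y)-G(x)]$ and

$$s(x,y,z)=\limsup_{(y',\lambda)\to(y,+0)}\rho(\Delta G(\lambda,x,y')-z),$$

$$w(x,y,z)=\sup_{u\in U}\ \limsup_{(y',\lambda)\to(y,+0)}\langle u,\Delta G(\lambda,x,y')-z\rangle .$$

Then $0\le w\le s$. Let $H:E\to F$ be $L$-sublinear, i.e., positively homogeneous with $H(y)+H(y')-H(y+y')\in L$. The definitions of [10] take the following form. The operator $H$ is an *upper convex approximation* of $G$ at $x$, written $H\in A_L(G;x)$, if $s(x,y,H(y))=0$ for all $y\ne o$. It is a *weak upper convex approximation*, written $H\in AW_L(G;x)$, if the same holds with $w$ in place of $s$.

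We call $G$ *calm* at $x$ if $\|G(x')-G(x)\|=O(\|x'-x\|)$ as $x'\to x$. This is the Lipschitz condition at a point used in [10]. If the estimate holds for $|\cdot|_L$, we call $G$ *$L$-calm* at $x$.

By $|\cdot|$ we denote the Euclidean norm of vectors and matrices, by $e_j$ the unit vectors, and by $B(x;r)$ a closed ball. Null sets in $\mathbf R^n$ refer to Lebesgue measure, denoted by $\operatorname{meas}$.

## 3. Exceptional points

**Definition 1:** The set $X(G)=\{x\in E\mid A_L(G;x)\ne AW_L(G;x)\}$ is called the *exceptional set* of $G$.

We first collect some elementary facts. Parts (c) and (d) are variants of the two theorems quoted from [10].

**Lemma 1:**

(a) *Whether $x\in X(G)$ is unaffected by adding an operator that is Fréchet differentiable at $x$. For continuous $G$, it is also unaffected by multiplying by a smooth real function that is positive at $x$.*

(b) *If $L_0\subset L$ is a closed subspace and $q:F\to F/L_0$ is the quotient map, then $X(G)\subset X(q\circ G)$, where the latter set refers to $q[L]$.*

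(c) *If $U$ is norm compact and $G$ is calm at $x$, then $x\notin X(G)$.*

(d) *If $\dim F<\infty$ and $L$ is finitely generated, then $X(G)=\emptyset$.*

**Proof:** (a) For $c>0$, the map $H\mapsto cH+R'(x)$ is a bijection between the approximations of either kind of $G$ and those of $cG+R$. Moreover, $\theta G=\theta(x)G+(\theta-\theta(x))G$, and the last term is differentiable at $x$.

(b) The quantities $s$ and $w$ do not change on passing to the quotient.

(c) Take a sequence of difference quotients realizing $s(x,y,z)$. It is bounded, and the functionals at which $\rho$ is attained have a norm convergent subsequence. Hence $s=w$.

(d) The cone $L^*$ is finitely generated, so $U$ lies in the convex hull of finitely many $u_i\in L^*$. Thus $\rho\le\max_i u_i$, and $w=0$ implies $s=0$ ■

In the next two statements, $E$ is separable and $G:E\to F$ is arbitrary. Further, $\mu$ is a $\sigma$-finite Borel measure on $E$ whose null sets are preserved by all translations from a dense subspace $E_0$. Examples are Lebesgue measure and nondegenerate Gaussian measures.

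**Lemma 2:** *Fix $z\in F$. At $\mu$-almost every point $x$ where $G$ is $L$-calm, one has $s(x,y,z)=w(x,y,z)$ for all $y\in E$.*

**Proof:** For $k\in\mathbf N$, consider the set of all $x$ such that $|G(x')-G(x)|_L\le k\|x'-x\|$ whenever $\|x'-x\|<1/k$. It is closed by the triangle inequality. Since $E$ is separable, it suffices to treat a non-empty closed subset $S$ of it with diameter less than $1/k$.

The span of $G[S]\cup\{z\}$ is separable for $|\cdot|_L$. Hence there are $u_1,u_2,\dots\in U$ with $\rho=\sup_j u_j$ on this span. Extend $u_j\circ G|_S$ to a $k$-Lipschitz function $g_j$ on $E$, and let $d=\operatorname{dist}(\cdot,S)$. For $x\in S$ and $x'$ near $x$, comparison with a point of $S$ within distance $2d(x')$ of $x'$ gives

$$\begin{aligned}|\langle u_j,G(x')\rangle-g_j(x')|&\le4k\,d(x'),\\ \rho(G(x')-G(x)-\lambda z)&\le\sup_j\,[g_j(x')-g_j(x)-\lambda\langle u_j,z\rangle]+4k\,d(x').\end{aligned}\tag{1}$$

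With limits taken as $\lambda\to+0$, define

$$\begin{aligned}a(x,y)&=\limsup\ \sup_j\,[\Delta g_j(\lambda,x,y)-\langle u_j,z\rangle],\\ b(x,y)&=\sup_j\ \limsup\,[\Delta g_j(\lambda,x,y)-\langle u_j,z\rangle],\\ c(x,y)&=\limsup\ \Delta d(\lambda,x,y).\end{aligned}$$

These functions are bounded and Borel in $x$, and Lipschitz in $y$. If $x\in S$ and $c(x,y)=0$, then (1) yields $s(x,y,z)\le a(x,y)$ and $b(x,y)\le w(x,y,z)$.

Fix $y\in E_0\setminus\{o\}$. Since $g_j$ is absolutely continuous on lines,

$$\Delta g_j(\lambda,x,y)-\langle u_j,z\rangle\le\frac1\lambda\int_0^\lambda b(x+ty,y)\,dt .$$

By Lebesgue's differentiation and density theorems, the Borel set

$$Z=\{x\in S\mid a(x,y)>b(x,y)\ \text{ or }\ c(x,y)>0\}$$

is null on every line parallel to $y$. Fubini's theorem gives $\int\mu(Z-ty)\,dt=0$, whence $\mu(Z)=0$. Now let $y$ run through a countable dense subset of $E_0\setminus\{o\}$ and use the continuity of $a,b,c$ in $y$ ■

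**Theorem 1:** *If $F$ is separable, then the points of $X(G)$ at which $G$ is $L$-calm form a $\mu$-null set. More generally, if $F$ has density at most $\kappa$, where $\kappa$ is infinite, then these points can be covered by $\kappa$ such null sets.*

**Proof:** Apply Lemma 2 to each $z$ in a dense subset of $F$, and note that $s$ and $w$ are 1-Lipschitz in $z$ ■

Next we drop the Lipschitz condition.

**Theorem 2:** *Let $G:\mathbf R^n\to F$ be continuous. Let $\Omega$ be the open set of points near which $G$ is Lipschitz with respect to $|\cdot|_L$. Then $X(G)\setminus\Omega$ is meagre. The set $X(G)\cap\Omega$ is null if $F$ is separable, and empty if $\dim F<\infty$.*

**Proof:** The last assertions follow from Theorem 1 and from Lemma 1(b), (c) with $L_0=L\cap(-L)$.

Let $Q$ be a rational open ball disjoint from $\Omega$, and let $k\in\mathbf N$. The set of $u\in L^*$ for which $u\circ G$ is $k$-Lipschitz on $Q$ is closed. It has no interior in $L^*$. Otherwise it would contain a set $u_0+\delta U$ with $\delta>0$, and $G$ would be $(2k/\delta)$-Lipschitz on $Q$ with respect to $|\cdot|_L$. By Baire's theorem there is one $u\in L^*$ such that $u\circ G$ is Lipschitz on no ball disjoint from $\Omega$.

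Consider the closed sets

$$T_k=\{x\notin\Omega\mid \langle u,G(x')-G(x)\rangle\le k|x'-x|\ \text{ whenever }|x'-x|<1/k\}.$$

By the choice of $u$ they contain no ball. If $x\notin\Omega$ and $AW_L(G;x)\ne\emptyset$, then compactness of the unit sphere shows that $x$ belongs to some $T_k$ ■

## 4. A decomposition of null sets

**Lemma 3:** *There is a constant $C=C(n)$ with the following property. Let $V\subset\mathbf R^n$ be open, $N\subset V$ null, and $\varepsilon>0$. Then there are a Lipschitz map $g:\mathbf R^n\to\mathbf R^n$ and an open set $O$, with $N\subset O\subset V$, such that:*

- *$|g|\le\varepsilon$, $|Dg|\le C$ almost everywhere, and $g=o$ outside $V$;*
- *on $O$, the map $g$ is smooth and $\operatorname{div}g\ge1$.*

**Proof:** *Step 1.* Choose a radial $\varphi\in C_c^\infty(\mathbf R^n)$ with $\varphi\ge0$, $\int\varphi=1$, and $\varphi\ge c>0$ on $B(o;\sqrt n)$. Let $\Gamma$ be the fundamental solution of the Laplacian, and put $\Psi=\nabla(\Gamma-\Gamma*\varphi)$. This kernel is integrable and, by Newton's theorem, has compact support. For $b\in L_2$ one has

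$$\operatorname{div}(\Psi*b)=b-\varphi*b .$$

The entries of $Tb=D(\Psi*b)$ are second order Riesz transforms of $b-\varphi*b$. By the Calderón–Zygmund theorem [11: Chap. II], $T$ is bounded on $L_2$, and for matrix functions $Y\in L_1\cap L_2$ and $t>0$,

$$\operatorname{meas}\{|T^*Y|>t\}\le C_1\|Y\|_1/t .\tag{2}$$

Let $S$ be a set with $1/2\le\operatorname{meas}S\le1$, and put $\mathcal B=\{b\mid 0\le b\le1_S,\ \int b\ge1/4\}$. We claim that $\|Tb\|_\infty\le4C_1$ for some $b\in\mathcal B$. If not, the weakly compact convex set $T[\mathcal B]$ can be strictly separated in $L_2$ from $\{Z\mid\|Z\|_\infty\le4C_1\}$. This gives a nonzero $Y\in L_1\cap L_2$ with

$$\int b\,T^*Y>4C_1\|Y\|_1\quad\text{for all }b\in\mathcal B .$$

By (2), the indicator function of $S\cap\{|T^*Y|\le4C_1\|Y\|_1\}$ belongs to $\mathcal B$. It violates this inequality, which proves the claim.

Now let $O$ be open with $\operatorname{meas}O\le1/2$. For each cube $Q$ of the unit grid, choose such a function $b_Q$ for $S=Q\setminus O$, and put $g=-(12/c)\sum_Q\Psi*b_Q$. The supports have bounded overlap, so $|g|,|Dg|\le C_2(n)$. All $b_Q$ vanish on $O$, and therefore

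$$\operatorname{div}g=\frac{12}c\sum_Q\varphi*b_Q\ge3\quad\text{almost everywhere on }O.$$

The set $N$ has open neighbourhoods of measure at most $r^n/2$ for every $r>0$. Rescaling to $rg(\cdot/r)$, we obtain maps of arbitrarily small supremum norm with $|Dg|\le C_2$ and with $\operatorname{div}g\ge3$ almost everywhere on a neighbourhood of $N$.

*Step 2.* Let $(\theta_i)$ be a locally finite smooth partition of unity on $V$ with compact supports. Take maps $g_i$ from Step 1 with $|g_i|\le\varepsilon_i$, where

$$\sum\varepsilon_i\le\varepsilon/2,\qquad\sum\varepsilon_i\|\nabla\theta_i\|_\infty\le1 .\tag{3}$$

The series $\bar g=\sum\theta_ig_i$ converges uniformly on $\mathbf R^n$, and the derivatives of its partial sums are bounded by $C_2+1$. It vanishes outside $V$. By local finiteness, $\operatorname{div}\bar g\ge2$ almost everywhere on an open set $O$ with $N\subset O\subset V$.

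Finally, take a partition $(\vartheta_i)$ of the same kind on $O$. Let $\bar g_i$ be a mollification of $\bar g$ with radius less than the distance of $\operatorname{supp}\vartheta_i$ from the complement of $O$. Choose the radii so small that the numbers $\|\bar g_i-\bar g\|_\infty$ satisfy (3) for this partition. Then $g=\bar g+\sum\vartheta_i(\bar g_i-\bar g)$ equals $\sum\vartheta_i\bar g_i$ on $O$ and has all the required properties, with $C=C_2+2$ ■

Lemma 3 controls only the trace of $Dg$. We obtain information on single rows by applying it repeatedly to decrease a potential. Put $\alpha=1/(4\sqrt n)$.

**Lemma 4:** *Let $N\subset\mathbf R^n$ be null and $\varepsilon>0$. There are open sets $W_1,\dots,W_n$ covering $N$ and Lipschitz functions $f_1,\dots,f_n$ such that $|f_j|\le\varepsilon$ and, almost everywhere,*

$$\langle\nabla f_j,v\rangle\le\varepsilon-2\cdot1_{W_j}\quad\text{for all }v\in B(e_j;\alpha).\tag{4}$$

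**Proof:** Let $N'$ consist of the points of $N$ that have no dyadic rational coordinate. Put $\sigma=\varepsilon/(2\log(3n))$ and $R=2\sqrt n/(\sigma\alpha)$. For an $n\times n$ matrix $A$ with rows $A_j$, let

$$\Phi(A)=\sum_{j=1}^n\exp\Big(A_{jj}+2\alpha\sqrt{1+|A_j|^2}\Big).$$

Then $\Phi>0$ and $\Phi(0)<2n$. The $j$-th row of $\nabla\Phi(A)$ is a positive multiple of a vector in $B(e_j;2\alpha)$. Since $2\alpha\sqrt n<1$, the matrix $\nabla\Phi(A)$ is invertible. Put $P(A)=-(\nabla\Phi(A)^T)^{-1}$, so that $\langle\nabla\Phi(A),P(A)Z\rangle=-\operatorname{tr}Z$.

By compactness, there is $\eta\in(0,1)$ with $\eta(\sqrt n\,C+1)\le n$ such that

$$\Phi(A+\eta P(A_0)Z)\le\Phi(A)-\eta\operatorname{tr}Z+\eta/2\tag{5}$$

whenever $|A_0|\le R+1$, $|A-A_0|\le\eta$ and $|Z|\le C$.

Starting with $f^0=o$ and $V_0=\mathbf R^n$, we construct Lipschitz maps $f^k:\mathbf R^n\to\mathbf R^n$ and decreasing open sets $V_k$. The map $f^k$ will be smooth on $V_k$, with

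$$\Phi(Df^k)\le2n-k\eta/2\ \text{ on }V_k,\qquad\Phi(Df^k)\le3n\ \text{ almost everywhere}.\tag{6}$$

Consider the open dyadic cubes of side at most 1 that lie in $V_k$ and on which the oscillation of $Df^k$ is at most $\eta$. The maximal ones are disjoint and cover $N'\cap V_k$. For each maximal cube $Q$, choose a value $A_Q$ of $Df^k$ on $Q$. Call $Q$ *final* if $|A_Q|>R+1$. For every other $Q$, let $g_Q$ and $O_Q$ be given by Lemma 3 for $N'\cap Q\subset Q$. With $Q$ running over these non-final cubes, put

$$f^{k+1}=f^k+\eta\sum_QP(A_Q)g_Q,\qquad V_{k+1}=\bigcup_QO_Q .$$

The summands are uniformly Lipschitz and vanish outside disjoint cubes, so $f^{k+1}$ is Lipschitz. Outside these cubes $f^{k+1}=f^k$, hence $Df^{k+1}=Df^k$ almost everywhere there. Inside them, (5) shows that $\Phi$ increases by at most $n$. On $O_Q$ it decreases by at least $\eta/2$. This proves (6) for $k+1$.

By (6), $V_k$ is empty once $k\ge4n/\eta$. Let $p=(p_1,\dots,p_n)$ be the map obtained at that stage. Choosing all $g_Q$ sufficiently small, we arrange that $|p|\le1$. Every point of $N'$ lies in a final cube. A final cube is never changed again, so $p$ is smooth there and $|Dp|>R$. Thus $N'$ is covered by the open sets $W_j'$ of those points in final cubes at which $|\nabla p_j|>R/\sqrt n$.

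For $v\in B(e_j;\alpha)$, the inequality $\Phi(Dp)\le3n$ gives

$$\langle\nabla p_j,v\rangle\le\partial_jp_j+\alpha|\nabla p_j|\le\log(3n)-\alpha|\nabla p_j| .$$

Hence $\sigma p_j$ and $W_j'$ satisfy (4), and $|\sigma p_j|\le\varepsilon/2$.

It remains to cover $N\setminus N'$. Let $J\subset\mathbf R$ be an open set of measure at most $\varepsilon/8$ containing the dyadic rationals. Since $v_j\ge3/4$ for $v\in B(e_j;\alpha)$, the assertion holds for

$$f_j(x)=\sigma p_j(x)-4\operatorname{meas}(J\cap(-\infty,x_j)),\qquad W_j=W_j'\cup\{x\mid x_j\in J\}\quad■$$

**Proposition 1:** *Every null set $N\subset\mathbf R^n$ is a union $N_1\cup\dots\cup N_n$ with the following property, where $\Lambda=12\sqrt n$. For each $j$ and each $\delta>0$ there is a $\Lambda$-Lipschitz function $h$ such that $|h(x)-x_j|\le\delta$ on $\mathbf R^n$ and, for each $x\in N_j$,*

$$h(x+te_j)\le h(x)\quad\text{for all sufficiently small }t>0.\tag{7}$$

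**Proof:** Let $f_j^m$ and $W_j^m$ be given by Lemma 4 for $\varepsilon=2^{-m}$. Let $N_j$ be the set of points of $N$ that lie in $W_j^m$ for infinitely many $m$. These sets cover $N$.

Choose $m_0\ge1$ with $2^{-m_0}\le\delta$, and put $\bar h(x)=x_j+\sum_{m>m_0}f_j^m(x)$. This function is continuous and differs from $x_j$ by at most $\delta$. Integration of (4) along segments gives

$$\bar h(x+tv)-\bar h(x)\le2t\quad\text{for all }x,\ t\ge0,\ v\in B(e_j;\alpha).\tag{8}$$

Since the sets $W_j^m$ are open, it also shows that $\bar h$ satisfies (7). Now define

$$h(x)=\min_{x'}\,[\bar h(x')+\Lambda|x-x'|].$$

This function is $\Lambda$-Lipschitz and differs from $x_j$ by at most $\delta$.

Let $x\in N_j$ and let $x'$ be a minimizer. If $x'=x$, then (7) follows from $h\le\bar h$. Otherwise put $\nu=(x-x')/|x-x'|$ and move $x'$ in the direction $v=e_j+\alpha\nu$. Minimality and (8) give $\Lambda(\nu_j+\alpha)\le2$. Since $\Lambda\alpha=3$, we obtain $\nu_j<0$. Thus $|x+te_j-x'|<|x-x'|$ for small $t>0$, and (7) follows again ■

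## 5. Operators with prescribed exceptional points

We say that $L$ has *finite type* if it is the sum of a closed subspace and a finitely generated cone. In finite dimensions this means that $L$ is polyhedral.

**Lemma 5:** *Let $F$ be separable and $L$ not of finite type. Then there are $z_k\notin-L$ such that each $u\in L^*$ is positive at only finitely many terms of the sequence $(z_k)$.*

**Proof:** Pass to the quotient by $L\cap(-L)$, and then to the closed span of $L$. We may thus assume that $L$ is pointed, is not finitely generated, and has dense span. Summing a dense sequence of $L$ with small positive weights, we obtain $e\in L$ with $\langle u,e\rangle>0$ for all $u\in L^*\setminus\{o\}$.

If $e\notin\operatorname{int}L$, take any $z_k\notin-L$ converging to $-e$.

Otherwise $B=\{u\in L^*\mid\langle u,e\rangle=1\}$ is weak*-compact. It has infinitely many extreme points, since a pointed cone defined by finitely many inequalities is finitely generated. Choose a sequence of disjoint relatively weak*-open subsets of $B$, each containing an extreme point. By Choquet's lemma, the open slices containing an extreme point form a neighbourhood base at that point (see [6: Chap. 3]). Hence $B$ has a sequence of disjoint non-empty open slices. Using $e$ to absorb constants, we can write them as $\{u\in B\mid\langle u,z_k\rangle>0\}$ ■

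**Proposition 2:** *Let $F$ be separable, $L$ not of finite type, and $N\subset\mathbf R^n$ meagre. Then there is a continuous $G:\mathbf R^n\to F$, smooth outside $\operatorname{cl}N$, with $N\subset X(G)$.*

**Proof:** Scale the vectors of Lemma 5 so that $\|z_k\|\le1/k$. First let $S$ be compact and nowhere dense, and let $\delta>0$. Choose inductively smooth functions $\beta_k:\mathbf R^n\to[0,1]$ with these properties:

- their supports are compact, disjoint from each other and from $S$, and lie within distance $\delta/k$ of $S$;
- each point of $S$ is within distance $\rho(z_k)/k$ of a point where $\beta_k=1$.

Then $G_S=\sum\beta_kz_k$ is continuous, bounded by 1, zero on $S$, and smooth outside $S$. For each $u\in L^*$ one has $u\circ G_S\le0$ near $S$. Hence the zero operator belongs to $AW_L(G_S;x)$ for $x\in S$. On the other hand, there are $x_k\to x$ with $\rho(G_S(x_k))\ge k|x_k-x|>0$. A subsequence of the directions of $x_k-x$ converges, so $A_L(G_S;x)=\emptyset$.

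Now cover $N$ by compact nowhere dense sets $\emptyset=S_0\subset S_1\subset\dots\subset\operatorname{cl}N$, and construct $G_{S_m}$ with $\delta=1/m$. Choose smooth functions $\theta_m\ge0$ with zero set $S_{m-1}$ and

$$\theta_m\le2^{-m}\min\{1,\operatorname{dist}(\cdot,S_{m-1})^2\}.$$

The operator $G=\sum\theta_mG_{S_m}$ is continuous, and the sum is locally finite outside $\operatorname{cl}N$. Let $x\in S_m\setminus S_{m-1}$. The terms with index less than $m$ are smooth near $x$. The sum of those with index greater than $m$ is $O(|x'-x|^2)$ at $x'$. By Lemma 1(a), $x\in X(G)$ ■

We can now show that Theorems 1 and 2 are sharp in every finite dimension.

**Theorem 3:** *Let $F=C[0,1]$, let $L$ be the cone of nonnegative functions, and let $N\subset\mathbf R^n$.*

(a) *There is a Lipschitz $G:\mathbf R^n\to F$ with $N\subset X(G)$ if and only if $N$ is null.*

(b) *There is a continuous $G:\mathbf R^n\to F$ with $N\subset X(G)$ if and only if, for some open set $\Omega$, the set $N\cap\Omega$ is null and $N\setminus\Omega$ is meagre.*

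**Proof:** Necessity was shown in Section 3.

(a) Decompose $N$ as in Proposition 1, and let $h_{jm}$ be the function belonging to $j$ and $\delta=1/m$. For integers $i$ with $|i|\le m^2$ put

$$g_{jmi}=\min\{(h_{jm}-i/m)^+,\,1/m\}.$$

These functions are $\Lambda$-Lipschitz and satisfy (7) on $N_j$.

Take disjoint nondegenerate closed intervals $I_1,\dots,I_n\subset[0,1]$. Choose $b_{jmi}\in L$ of norm 1 with pairwise disjoint supports, the support of $b_{jmi}$ lying in $I_j$. Since $0\le g_{jmi}\le1/m$, the series

$$G(x)=\sum_{j,m,i}g_{jmi}(x)\,b_{jmi}$$

converges in $C[0,1]$. It defines a $\Lambda$-Lipschitz operator.

Let $x\in N_j$. Choose $\chi\in L$ equal to 0 on $I_j$ and to 1 on the other intervals, and consider the $L$-sublinear operator

$$H(y)=\Lambda\operatorname{dist}(y,\mathbf R_+e_j)\,\mathbf 1+\Lambda|y|\,\chi .$$

For every $\tau\in[0,1]$ one has

$$\limsup_{(y',\lambda)\to(y,+0)}\Delta G(\lambda,x,y')(\tau)\le H(y)(\tau).$$

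For $\tau\in I_j$ this follows from (7), because at most one term of the series is present at $\tau$. On the other intervals it follows from the Lipschitz bound, and elsewhere all terms vanish. The elements of $L^*$ are positive measures, and the difference quotients are bounded. Fatou's lemma, applied along sequences, therefore gives $H\in AW_L(G;x)$.

For large $m$ we can choose $i$ with $|i|\le m^2$ and $h_{jm}(x)\le i/m<h_{jm}(x)+1/m$. Then

$$h_{jm}(x+4e_j/m)\ge h_{jm}(x)+2/m\ge(i+1)/m ,$$

so $\Delta g_{jmi}(4/m,x,e_j)=1/4$. As $H(e_j)$ vanishes on $I_j$, we obtain $s(x,e_j,H(e_j))\ge1/4$. Hence $x\in X(G)$.

(b) Let $G_1$ be given by (a) for $N\cap\Omega$, and $G_2$ by Proposition 2 for $N\setminus\Omega$. Choose a smooth $\theta\ge0$ with $\{\theta>0\}=\Omega$. Then $G_2$ is smooth on $\Omega$, and $\theta G_1$ is Fréchet differentiable at every point outside $\Omega$. By Lemma 1(a), $N\subset X(\theta G_1+G_2)$ ■

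The next result shows that, even with a null set discarded, the theorem of [10] on polyhedral cones extends only to cones of finite type.

**Theorem 4:** *Let $F$ be separable. If $L$ has finite type, then $X(G)$ is null for every $G:\mathbf R^n\to F$. Otherwise there is a continuous $G:\mathbf R^n\to F$ for which almost every point is exceptional. If $\dim F<\infty$ and $L$ is not polyhedral, then the subsets of exceptional sets of continuous operators on $\mathbf R^n$ are exactly the meagre sets.*

**Proof:** There are meagre sets of full measure, so the last two assertions follow from Proposition 2 and Theorem 2.

Let $L$ have finite type. By Lemma 1(b), we may assume that $L$ is finitely generated. Write $F=F_1\oplus F_2$, where $F_1$ is the span of $L$ and $F_2$ is a closed complement. Split $G$ and any $H\in AW_L(G;x)$ accordingly. Then $H_1\in A_L(G_1;x)$ by Lemma 1(d), and $H_2\in AW_{\{o\}}(G_2;x)$.

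Thus $\Delta G_2(\lambda_k,x,y_k)$ converges weakly, and so is bounded, whenever $(y_k,\lambda_k)\to(y,+0)$ with $y\ne o$. By compactness of the unit sphere, $G_2$ is calm at $x$. Theorem 1 gives $H_2\in A_{\{o\}}(G_2;x)$ unless $x$ lies in a null set depending only on $G_2$. Outside this set, $H\in A_L(G;x)$ ■

We turn to the compactness hypothesis of [10]. A compact base of $L^*$ makes $U$ compact.

**Theorem 5:** *Let $F$ be separable and reflexive. If $U$ is norm compact, then Lipschitz operators have no exceptional points. Otherwise the subsets of exceptional sets of Lipschitz operators $G:\mathbf R\to F$ are exactly the null sets.*

**Proof:** By Lemma 1(c) and Theorem 1, it remains to construct $G$ for a null set $N$ when $U$ is not compact.

There are $u_k\in U$ converging weakly to some $u$, unit vectors $v_k$ converging weakly to some $v$, and $\delta>0$ such that $\langle u_k-u,v_k\rangle\ge\delta$. Then $z_k=v_k-v$ tends weakly to $o$, and

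$$\liminf\rho(z_k)\ge\liminf\,\langle u_k,z_k\rangle\ge\delta.$$

Choose open sets $O_1\supset O_2\supset\dots\supset N$ with

$$\operatorname{meas}O_k\le\frac1k,\qquad\int_{O_{k+1}}\frac{dt}{\operatorname{dist}(t,\mathbf R\setminus O_k)}\le\frac1k .$$

Put $\zeta=z_k$ on $O_k\setminus O_{k+1}$ and $\zeta=o$ elsewhere, and define $G(x)=\int_0^x\zeta(t)\,dt$.

Let $x\in N$. For each $k$, the mean values of $\zeta$ over sufficiently short intervals containing $x$ are averages of the $z_i$ with $i\ge k$. Hence $G$ has weak derivative $o$ at $x$, and the zero operator belongs to $AW_L(G;x)$.

Let $x+\lambda_k$ be the right endpoint of the component of $O_k$ containing $x$. Then $\lambda_k\to0$ and $\operatorname{meas}(O_{k+1}\cap(x,x+\lambda_k))\le\lambda_k/k$. Consequently

$$\|\Delta G(\lambda_k,x,1)-z_k\|\to0,\tag{9}$$

and so $s(x,1,o)\ge\delta$ ■

Finally, the dependence on the density of $F$ in Theorem 1 is exact.

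**Theorem 6:** (a) *For $F=\ell_\infty$ with its usual cone, there is a Lipschitz $G:\mathbf R\to F$ with $X(G)=\mathbf R$.*

(b) *Let $\kappa$ be infinite. A set $N\subset\mathbf R$ lies in the exceptional set of a Lipschitz operator into some Banach space of density at most $\kappa$, for some closed convex cone, if and only if $N$ can be covered by $\kappa$ null sets.*

**Proof:** (a) Let $G$ have the coordinates $g_{mi}(x)=m^{-1}\cos(mx+i\pi/2)$, where $m\in\mathbf N$ and $0\le i\le3$. Its values lie in $c_0$. Fix $x$, and let $H(y)$ have the coordinates $(g_{mi}'(x)y)^+$.

On $c_0$, a functional $u\in L^*$ is given by a nonnegative summable family $(a_{mi})$. Hence

$$\langle u,\Delta G(\lambda,x,y')\rangle\to\sum a_{mi}\,g_{mi}'(x)y\le\langle u,H(y)\rangle ,$$

so $H\in AW_L(G;x)$. For each $m$, choose $i$ with $mx+i\pi/2\in[\pi/2,\pi]$ modulo $2\pi$. Then $g_{mi}(x)\le0$ and $g_{mi}'(x)\le0$, while $g_{mi}(x+\lambda)=1/m$ for some $\lambda\in(0,2\pi/m]$. Thus $s(x,1,H(1))\ge1/(2\p i)$.

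(b) Necessity is contained in Theorem 1. Let $N$ be covered by null sets $N_\iota$, $\iota\in I$, where $I$ has cardinality $\kappa$. Let $\zeta_\iota:\mathbf R\to\ell_2$ be the function constructed for $N_\iota$ in the proof of Theorem 5, with the unit vectors of $\ell_2$ as $z_k$. Define

$$T_\iota c=\int c\,\zeta_\iota\quad(c\in L_1(\mathbf R)),\qquad C_\iota=\{c\mid\|c\|_1\le1,\ \|T_\iota c\|\le1/2\}.$$

Then $\|T_\iota\|\le1$. Let $F=L_1(\mathbf R)\oplus_1\ell_1(I)$, and let $L$ be the closed convex cone generated by all $(c,e_\iota)$ with $c\in C_\iota$. By symmetry of $C_\iota$, a pair $(v,t)$ belongs to $L^*$ exactly if $t_\iota\ge\sup_{C_\iota}v$ for all $\iota$.

Put $G=(G_0,o)$, where $G_0(x)=1_{[0,x]}$ for $x\ge0$ and $G_0(x)=-1_{[x,0]}$ for $x<0$. For $x\in N_\iota$, let $H(y)=(o,|y|e_\iota)$.

The quotients $\Delta G_0(\lambda,x,\pm1)$ have norm 1, and their images under $T_\iota$ tend weakly to $o$. By Mazur's theorem, every sequence of them with $\lambda\to0$ has a convex combination in $C_\iota$. Therefore $\limsup\langle v,\Delta G_0(\lambda,x,\pm1)\rangle\le t_\iota$ for $(v,t)\in L^*$. This means $H\in AW_L(G;x)$.

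On the other hand, put $t_\iota=1/2$ and let all other coordinates of $t$ equal 1. Then $(T_\iota^*z_k,t)\in U$, and (9) gives $s(x,1,H(1))\ge1/2$ ■

**Remarks:** 1. Whether Lipschitz operators from $\mathbf R$ into spaces of density $\aleph_1$ always have null exceptional sets is independent of ZFC. The answer is no under the continuum hypothesis. It is yes under Martin's axiom with $2^{\aleph_0}>\aleph_1$, since unions of $\aleph_1$ null sets are then null [8].

2. Our descriptions of exceptional sets are up to inclusion. For $n\ge2$ and the general cones of Theorem 5, we have not determined which null subsets of $\mathbf R^n$ occur.

## 6. Optimality conditions

Assume $\operatorname{int}L\ne\emptyset$ and consider the problem

(P) Minimize $f(x)$ subject to $x\in M$, $G(x)\in-L$.

Let $x_0$ be a local solution and $h$ an upper convex approximation of $f$ at $x_0$. Let $K$ be a convex subset of the tangent cone $T(M;x_0)$ containing $o$. By [10: Theorem 3], for each $H\in A_L(G;x_0)$ there is a nonzero pair $(\beta,u)\in\mathbf R_+\times L^*$ with

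$$\langle u,G(x_0)\rangle=0,\qquad\beta h(y)+\langle u,H(y)\rangle\ge0\quad\text{for }y\in K\cap\operatorname{dom}h.\tag{10}$$

Say that $G$ *admits the weak rule* at $x_0$ if this conclusion holds for all such $f,M,h,K$ and all $H\in AW_L(G;x_0)$.

**Proposition 3:** *One has $x_0\notin X(G)$ if and only if $G+R$ admits the weak rule at $x_0$ for every continuous affine $R:E\to F$.*

**Proof:** Necessity follows from Lemma 1(a) and the theorem just quoted.

Conversely, let $H\in AW_L(G;x_0)\setminus A_L(G;x_0)$. There are $y\ne o$, $\varepsilon>0$ and $(y_k,\lambda_k)\to(y,+0)$ such that

$$\rho(\Delta G(\lambda_k,x_0,y_k)-H(y))\ge2\varepsilon .$$

Choose $e\in\operatorname{int}L$ with $\|e\|\le\varepsilon$, and $\ell\in E'$ with $\ell(y)=1$. Put

$$R(x)=-G(x_0)-\ell(x-x_0)(H(y)+e),\qquad M=\{x_0\}\cup\{x_0+\lambda_ky_k\mid k\in\mathbf N\},$$

and take $f=h=-\ell$ and $K=\mathbf R_+y$. For the constraint operator $G+R$, the point $x_0$ is feasible, while $x_0+\lambda_ky_k$ is infeasible for large $k$. Hence $x_0$ is a local solution. The weak approximation $H+R'(x_0)$ takes the value $-e$ at $y$. Thus (10) would require $-\beta-\langle u,e\rangle\ge0$, which forces $(\beta,u)=o$ ■

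**Corollary:** *Let $F$ be separable and $G:\mathbf R^n\to F$ Lipschitz. Outside one null set, which depends only on $G$ and $L$, every affine perturbation of $G$ admits the weak rule. For $F=C[0,1]$ with its usual cone and any null set $N\subset\mathbf R^n$, there is a Lipschitz $G$ such that, at each point of $N$, some affine perturbation of $G$ does not admit the weak rule.*
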